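# A short proof of the convergence rate of the federated primal dual fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The federated primal dual fixed point algorithm (FPDFP) of Zhu, Liang and Zhang minimizes $f(x)+g(Bx)$ using sampled clients, stochastic gradients and quantized messages. This note gives a short, self-contained proof of its $O(1/k)$ rate. Convexity reduces a communication round to one step of one random client. Once the primal error is divided by the squared step size, the resulting inequality telescopes. The original theorem is recovered with its stated constant, and its hypothesis that $B$ has full row rank is removed.

**Key words.** Federated learning, primal-dual fixed point method, quantization, convergence rate.

## 1 Introduction

In federated learning, $N$ clients train a common model with the help of a server while their data stay local. Many models in imaging and classification lead to the problem

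$$
\min_{x\in\mathbb R^d}\ f(x)+g(Bx),\qquad f=\frac1N\sum_{i=1}^N f^{(i)}. \tag{1.1}
$$

Here $f^{(i)}$ is the differentiable loss of client $i$, the function $g$ is proper, convex and lower semicontinuous, and $B$ is a nonzero $m\times d$ matrix. The proximity operator of $g\circ B$ is usually expensive. The primal dual fixed point method (PDFP) [3], see also [7, 8], needs only that of the conjugate $g^*$.

Zhu, Liang and Zhang [14] combined stochastic PDFP [15] with the client sampling and quantization of FedPAQ [10]. Their main result [14, Theorem 3.5] is an $O(1/k)$ rate when $f$ is strongly convex and $B$ has full row rank. Their proof, the only one known to me, has four stages:

1. Auxiliary sequences separate the three sources of randomness.
2. The contribution of each source is estimated.
3. The rank of $B$ is used to contract the dual error.
4. A lemma on recursive sequences from [10] gives the rate.

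Other splitting methods have been analyzed without dual contraction, by giving the primal error the weight $\gamma_k^{-2}$, where $\gamma_k$ is the step size. This device underlies the accelerated methods of Chambolle and Pock [2] and Davis and Yin [6], and a deterministic accelerated PDFP in [5]. Stochastic counterparts appear in [9, 12, 13]. The closest is the result of Mishchenko and Richtárik [9, Theorem 3], a bound of the same form for a different algorithm. These results do not cover a quantized dual variable.

The weighting used below is borrowed from that literature. The estimate for a single PDFP step is also known [3], [15, Lemma 4.1]. It is reproved from one monotonicity inequality, in the spirit of [4]. The contributions are as follows.

- The rate of FPDFP is obtained from one lemma and a telescoping sum. Jensen's inequality replaces the auxiliary sequences and the computation of the sampling variance. Stages 3 and 4 disappear.
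- No rank condition is needed. This matters for both experiments in [14], where $B$ has more rows than columns.
- The constant stated in [14] is established for every $B$. Its derivation there requires $\|B\|^2\ge 1/2$.

**Paper organization.** Section 2 recalls the algorithm, Section 3 gives the convergence results, and Section 4 concludes. The key lemma is proved in Appendix A. Section 3 and Appendix A together replace the whole analysis of [14]. Appendix B is needed only to match the stated constant when $\|B\|^2<1/2$.

## 2 Algorithm

All vector norms are Euclidean. Write $\rho=\rho_{\max}(BB^T)=\|B\|^2$ and $P=I-\lambda BB^T$, and let $Q$ be a random quantizer.

---

**Algorithm 2.1** (FPDFP [14]).

**Input:** $x_0\in\mathbb R^d$, $v_0\in\mathbb R^m$, step sizes $\gamma_k>0$, a parameter $\lambda>0$, and $1\le n\le N$.

For $k=0,1,2,\dots$:

1. The server draws a uniformly random set $\mathcal S_k$ of $n$ clients and sends them $(x_k,v_k)$.
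2. Each $i\in\mathcal S_k$ draws a stochastic gradient $\tilde\nabla f^{(i)}(x_k)$ and computes
$$
\begin{aligned}
x^{(i)}_{k+\frac12}&=x_k-\gamma_k\tilde\nabla f^{(i)}(x_k),\\
v^{(i)}_{k+1}&=\mathrm{Prox}_{\frac{\lambda}{\gamma_k}g^*}\Big(\tfrac{\lambda}{\gamma_k}Bx^{(i)}_{k+\frac12}+Pv_k\Big),\\
x^{(i)}_{k+1}&=x^{(i)}_{k+\frac12}-\gamma_kB^Tv^{(i)}_{k+1}.
\end{aligned}
$$
3. From the quantized replies, the server forms
$$
x_{k+1}=x_k+\frac1n\sum_{i\in\mathcal S_k}Q\big(x^{(i)}_{k+1}-x_k\big),\qquad
v_{k+1}=\frac1n\sum_{i\in\mathcal S_k}Q\big(v^{(i)}_{k+1}\big).
$$

---

**Remark 2.1.** The analysis follows one client in each round. Draw $j$ uniformly from $\mathcal S_k$ and put

$$
G_k=\tilde\nabla f^{(j)}(x_k),\qquad u_k=v^{(j)}_{k+1},\qquad h_k=G_k+B^Tu_k .
$$

The index $j$ is uniform on $\{1,\dots,N\}$ and independent of the history $\mathcal F_k$ before round $k$. With $\mathbb E_j$ denoting the average over $j\in\mathcal S_k$ alone, step 3 reads

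$$
x_{k+1}=\mathbb E_j\big[x_k+Q(-\gamma_kh_k)\big],\qquad v_{k+1}=\mathbb E_j\big[Q(u_k)\big]. \tag{2.1}
$$

## 3 Convergence Analysis

The assumptions are those of [14]. Expectations in Assumptions 3.3 and 3.4 are conditional on what was drawn before the operation in question.

**Assumption 3.1.** $\nabla f$ is $\frac1\beta$-Lipschitz.

**Assumption 3.2.** For some $\mu>0$ and all $x,y$, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2$.

**Assumption 3.3.** $\mathbb E\,Q(z)=z$ and $\mathbb E\|Q(z)-z\|^2\le q\|z\|^2$. Without quantization, $q=0$.

**Assumption 3.4.** $\mathbb E\,\tilde\nabla f^{(i)}(x)=\nabla f^{(i)}(x)$ and $\mathbb E\|\tilde\nabla f^{(i)}(x)-\nabla f^{(i)}(x)\|^2\le\sigma^2$.

**Assumption 3.5.** $\frac1N\sum_i\|\nabla f^{(i)}(x)-\nabla f(x)\|^2\le\delta^2$.

**Assumption 3.6.** The local dual iterates satisfy $\|v^{(i)}_{k+1}\|\le M$.

As in [14], errors are measured from a primal-dual solution of (1.1), that is, a pair $(x^*,v^*)$ with

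$$
\nabla f(x^*)+B^Tv^*=0,\qquad Bx^*\in\partial g^*(v^*). \tag{3.1}
$$

Such a pair exists if the range of $B$ meets the relative interior of $\operatorname{dom}g$, since then $\partial(g\circ B)(x)=B^T\partial g(Bx)$ [11, Theorem 23.9]. In particular, it exists if $B$ has full row rank or $g$ is finite-valued.

Remark 2.1 and Assumptions 3.3–3.5 give

$$
\begin{gathered}
\mathbb E[G_k\mid\mathcal F_k]=\nabla f(x_k),\qquad \mathbb E\|G_k-\nabla f(x_k)\|^2\le\sigma^2+\delta^2,\\
\mathbb E[x_{k+1}-x_k\mid\mathcal F_k]=-\gamma_k\,\mathbb E[h_k\mid\mathcal F_k].
\end{gathered}\tag{3.2}
$$

Define

$$
a_k=\mathbb E\|x_k-x^*\|^2,\qquad b_k=\tfrac1\lambda\mathbb E\|v_k-v^*\|^2,\qquad \Delta_k=a_k+\gamma_k^2b_k .
$$

The quantity estimated in [14] is $\Delta_k$. The following key lemma is proved in Appendix A.

**Lemma 3.1.** *Let Assumptions 3.1–3.6 hold, with $0<\lambda\le1/\rho$ and $0<D_1<2\mu$. If $\gamma_k\le\bar\gamma:=\frac{(2\mu-D_1)\beta^2}{2(1+q)^2}$, then*

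$$
\frac{a_{k+1}}{\gamma_k^2}+b_{k+1}\le(1-D_1\gamma_k)\frac{a_k}{\gamma_k^2}+b_k+D. \tag{3.3}
$$

*Here $D=\sigma^2+\delta^2+(1+q)C$, where $C=0$ if $q=0$, and otherwise*

$$
C=2\sigma^2+2\delta^2+2\|\nabla f(x^*)\|^2+2\rho M^2+M^2/\lambda .
$$

The first consequence is [14, Theorem 3.3], with a limit in place of a lower limit.

**Theorem 3.2.** *Let Assumptions 3.1–3.6 hold and $0<\lambda\le1/\rho$. If $\gamma_k$ is nonincreasing, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then $\mathbb E\|x_k-x^*\|^2\to0$.*

*Proof.* For large $k$, multiplying (3.3) by $\gamma_k^2$ gives

$$
\Delta_{k+1}\le\Delta_k-D_1\gamma_ka_k+D\gamma_k^2 .
$$

Hence $\Delta_k$ converges and $\sum\gamma_ka_k<\infty$. By (2.1), $\mathbb E\|v_{k+1}\|^2\le(1+q)M^2$, so $b_k$ is bounded and $a_k$ converges too. Its limit is $0$ because $\sum\gamma_k=\infty$. ∎

The second consequence is the rate.

**Theorem 3.3.** *Let Assumptions 3.1–3.6 hold, with $0<\lambda\le1/\rho$, $0<D_1<2\mu$ and $\gamma_k=\frac2{D_1k+1}$. Take any $K\ge1$ with $\gamma_K\le\bar\gamma$. Then for all $k\ge K$,*

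$$
\Delta_{k+1}\le\frac{(D_1K+1)^2}{(D_1k+1)^2}\,\Delta_K+\frac{4D}{(D_1k+1)D_1}. \tag{3.4}
$$

*Proof.* Put $\Phi_k=a_k/\gamma_{k-1}^2+b_k$. Since

$$
\frac{1-D_1\gamma_k}{\gamma_k^2}\le\Big(\frac1{\gamma_k}-\frac{D_1}2\Big)^2=\frac1{\gamma_{k-1}^2},
$$

inequality (3.3) gives $\Phi_{k+1}\le\Phi_k+D$ for $k\ge K$. The step sizes decrease, so

$$
\Delta_{k+1}\le\gamma_k^2\Phi_{k+1}\le\gamma_k^2(\Phi_K+kD)\le\frac{\gamma_k^2}{\gamma_K^2}\Delta_K+k\gamma_k^2D .
$$

Finally, $k\gamma_k^2\le\frac4{(D_1k+1)D_1}$. ∎

It remains to compare $D$ with the constant stated in [14], which is

$$
D_2=\sigma^2+\delta^2+\Big(\frac{4(1+q)(N-n)}{n(N-1)}+1+q\Big)C_0,\qquad
C_0=4\sigma^2+8\delta^2+2\rho\Big(2M^2+\frac{M^2}\lambda\Big).
$$

The sampling fraction is read as $0$ when $n=N$. When $n=N$ and there is no quantization, $C_0$ is replaced by $0$.

**Corollary 3.4** ([14, Theorem 3.5], without the rank condition). *In the setting of Theorem 3.3, estimate (3.4) holds with $D_2$ in place of $D$, for every sufficiently large $K$ and all $k\ge K$.*

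*Proof.* Let $p=\nabla f(x^*)$. By (3.2) and $a_k\to0$,

$$
\langle p,\mathbb Ex_{k+1}-\mathbb Ex_k\rangle\le-\gamma_k\big(\|p\|^2-\sqrt\rho M\|p\|-o(1)\big).
$$

Since $\mathbb Ex_k$ converges and $\sum\gamma_k=\infty$, this forces

$$
\|\nabla f(x^*)\|^2\le\rho M^2. \tag{3.5}
$$

Thus $C\le2\sigma^2+2\delta^2+4\rho M^2+M^2/\lambda$. It follows that $D\le D_2$ whenever $\rho\ge\frac12$, $q=0$ or $M=0$. The remaining case is treated in Appendix B. ∎

**Remark 3.5.** The restriction $\rho\ge\frac12$ is implicit in [14, Appendix B]. There the term $\|v^{(i)}_{k+1}\|^2/\lambda$ is moved inside a bracket multiplied by $2\rho$, which gives an upper bound only if $2\rho\ge1$. Appendix B below therefore covers a case that the original argument leaves open. Theorems 3.2 and 3.3 hold for every $\rho$ and do not depend on it.

## 4 Conclusion

In each round of FPDFP, the rescaled error $\Phi_k$ grows by at most a constant. This gives the $O(1/k)$ rate for every participation number and with no rank condition on $B$. Boundedness of the dual iterates enters Theorem 3.3 only through the quantization error, so that theorem does not need Assumption 3.6 when $q=0$.

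## 5 Appendix

### 5.1 Appendix A

*Proof of Lemma 3.1.* Write

$$
\gamma=\gamma_k,\quad x^+=x_k-\gamma h_k,\quad y=\frac{x^+-x^*}\gamma,\quad w=v_k-v^*,\quad w^+=u_k-v^* .
$$

**i) The client.** The optimality condition of the proximal step is

$$
Bx^++\tfrac\gamma\lambda P(v_k-u_k)\in\partial g^*(u_k). \tag{5.1}
$$

Compare this with $Bx^*\in\partial g^*(v^*)$. Monotonicity of $\partial g^*$ gives the first inequality below, and $0\preceq P\preceq I$ gives the other two:

$$
\begin{aligned}
2\lambda\langle y,B^Tw^+\rangle
&\ge2\langle P(w^+-w),w^+\rangle\\
&\ge\langle Pw^+,w^+\rangle-\langle Pw,w\rangle\\
&\ge\|w^+\|^2-\lambda\|B^Tw^+\|^2-\|w\|^2 .
\end{aligned}
$$

Rearranging,

$$
\|y\|^2+\tfrac1\lambda\|w^+\|^2\le\|y+B^Tw^+\|^2+\tfrac1\lambda\|w\|^2 .
$$

By (3.1), $y+B^Tw^+=(x_k-x^*)/\gamma-(G_k-\nabla f(x^*))$. Expanding its square and using (3.2) with Assumptions 3.1 and 3.2 gives

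$$
\mathbb E\Big[\|y\|^2+\tfrac1\lambda\|w^+\|^2\Big]\le\Big(\frac1{\gamma^2}-\frac{2\mu}\gamma+\frac1{\beta^2}\Big)a_k+b_k+\sigma^2+\delta^2. \tag{5.2}
$$

**ii) The server.** Apply Jensen's inequality to (2.1), and then Assumptions 3.3 and 3.6:

$$
\begin{aligned}
\frac{a_{k+1}}{\gamma^2}+b_{k+1}
&\le\mathbb E\Big[\tfrac1{\gamma^2}\|x_k+Q(-\gamma h_k)-x^*\|^2+\tfrac1\lambda\|Q(u_k)-v^*\|^2\Big]\\
&\le\mathbb E\Big[\|y\|^2+\tfrac1\lambda\|w^+\|^2\Big]+q\Big(\mathbb E\|h_k\|^2+\frac{M^2}\lambda\Big).
\end{aligned}\tag{5.3}
$$

By (3.2) and Assumption 3.6,

$$
\mathbb E\|h_k\|^2\le2\,\mathbb E\|\nabla f(x_k)\|^2+2\sigma^2+2\delta^2+2\rho M^2. \tag{5.4}
$$

Assumption 3.1 and the inequality $q(s+t)^2\le(1+q)(s^2+qt^2)$ give

$$
q\,\mathbb E\|\nabla f(x_k)\|^2\le(1+q)\big(\|\nabla f(x^*)\|^2+qa_k/\beta^2\big).
$$

So the last term of (5.3) is at most $(1+q)C+2q(1+q)a_k/\beta^2$. Inserting (5.2) yields

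$$
\frac{a_{k+1}}{\gamma^2}+b_{k+1}\le\Big(\frac1{\gamma^2}-\frac{2\mu}\gamma+\frac{2(1+q)^2}{\beta^2}\Big)a_k+b_k+D .
$$

This holds for every $\gamma>0$, so all $a_k$ and $b_k$ are finite by induction. For $\gamma\le\bar\gamma$, the coefficient of $a_k$ is at most $(1-D_1\gamma)/\gamma^2$. ∎

### 5.2 Appendix B

This part treats the case $\rho<\frac12$, $q>0$, $M>0$ of Corollary 3.4. It shows that the term $M^2/\lambda$ can be dropped asymptotically. The argument uses a limit of averaged distributions, a tool applied to subgradient methods in [1].

**Lemma 5.1.** *In the setting of Theorem 3.3,*

$$
\limsup_{k\to\infty}\frac{a_{k+1}}{k\gamma_k^2}\le D_\infty:=(1+q)(2\sigma^2+2\delta^2+4\rho M^2).
$$

*Proof.* For $k\ge1$, put

$$
y_k=\frac{x_k-x^*}{\gamma_{k-1}},\qquad w_k=u_k-v^*,\qquad e_k=\nabla f(x_k)-\nabla f(x^*)-\tfrac{D_1}2(x_k-x^*).
$$

Theorem 3.3 gives $\mathbb E\|y_k\|^2=O(k)$ and $\mathbb E\|e_k\|\to0$. Since $D_1<2\mu$, also $\langle e_k,y_k\rangle\ge0$. The increments are

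$$
y_{k+1}-y_k=\frac{x_{k+1}-x_k}{\gamma_k}+\frac{D_1}2(x_k-x^*).
$$

Their conditional mean follows from (3.1) and (3.2), and their second moment from (2.1), (5.4) and (3.5):

$$
\mathbb E[y_{k+1}-y_k\mid\mathcal F_k]=-B^T\mathbb E[w_k\mid\mathcal F_k]-e_k,\qquad
\limsup_k\mathbb E\|y_{k+1}-y_k\|^2\le D_\infty. \tag{5.5}
$$

Moreover, (5.1) can be rewritten as

$$
u_k\in\partial g(Bx_k+\gamma_{k-1}r_k),\qquad r_k=\tfrac{\gamma_k}{\gamma_{k-1}}\big(\tfrac1\lambda P(v_k-u_k)-Bh_k\big). \tag{5.6}
$$

The second moments of $v_k$, $u_k$ and $h_k$ are bounded, so $A:=\sup_k\mathbb E\|r_k\|^2$ is finite.

**i) A limit distribution.** All $w_k$ lie in the closed ball of radius $M$ about $-v^*$. Let $T\to\infty$ along a sequence on which $\mathbb E\|y_{T+1}\|^2/T$ tends to its upper limit and $\frac1T\sum_{k=1}^T\mathrm{Law}(w_k)$ converges weakly. Call the limit $\nu$ and its compact support $Z$.

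In (5.6), the argument of $\partial g$ tends to $Bx^*$ in probability. The graph of $\partial g$ is closed and $u_k$ is bounded, so $\operatorname{dist}(u_k,\partial g(Bx^*))\to0$ in probability. Hence $v^*+Z\subset\partial g(Bx^*)$. By monotonicity and (5.6),

$$
\langle w_k-p,By_k\rangle\ge-\|r_k\|\,\|w_k-p\|\qquad\text{for all }p\in Z. \tag{5.7}
$$

Take expectations in the identity in (5.5) and average over $k\le T$. Since $\mathbb E\|y_{T+1}\|=O(\sqrt T)$, this gives $\int B^Tp\,d\nu(p)=0$.

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(B^TZ)$. For a unit vector $y\in V$, the function $p\mapsto\langle p,By\rangle$ has $\nu$-mean zero and does not vanish identically on $Z$. Its maximum on $Z$ is therefore positive. By compactness of the unit sphere, there is $c>0$ such that

$$
\max_{p\in Z}\langle p,By\rangle\ge c\|\Pi y\|\qquad\text{for all }y\in\mathbb R^d. \tag{5.8}
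$$

If $V=\{0\}$, any $c>0$ will do.

**ii) Distance to a ball in $V$.** Fix $R>0$. The point of $\{y\in V:\|y\|\le R\}$ nearest to $y_k$ is

$$
\pi_k=\theta_k\Pi y_k,\qquad \theta_k=\frac{R}{\max\{R,\|\Pi y_k\|\}} .
$$

Let $\eta_k=\operatorname{dist}(w_k,Z)$, attained at $p\in Z$. Since $B^Tp$ is orthogonal to $y_k-\Pi y_k$, inequality (5.7) gives

$$
\theta_k\langle w_k,B(y_k-\Pi y_k)\rangle=\langle w_k-p,\theta_kBy_k-B\pi_k\rangle\ge-\eta_k\big(\|r_k\|+\sqrt\rho R\big).
$$

If $\theta_k<1$, then $\|\Pi y_k\|>R$. In that case, (5.7) at a maximizer in (5.8) gives

$$
\langle w_k,By_k\rangle\ge cR-2M\|r_k\|\ge-\frac{M^2\|r_k\|^2}{cR}.
$$

Now $y_k-\pi_k=\theta_k(y_k-\Pi y_k)+(1-\theta_k)y_k$. Therefore, in all cases,

$$
\langle w_k,B(y_k-\pi_k)\rangle\ge-\varepsilon_k,\qquad
\varepsilon_k:=\eta_k\big(\|r_k\|+\sqrt\rho R\big)+\frac{M^2\|r_k\|^2}{cR}.
$$

Expand the right side of $\|y_{k+1}-\pi_{k+1}\|^2\le\|y_{k+1}-\pi_k\|^2$. The vector $y_k-\pi_k$ is $\mathcal F_k$-measurable, so (5.5) and $\langle e_k,y_k\rangle\ge0$ give

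$$
\mathbb E\|y_{k+1}-\pi_{k+1}\|^2\le\mathbb E\|y_k-\pi_k\|^2+2\,\mathbb E\varepsilon_k+2R\,\mathbb E\|e_k\|+\mathbb E\|y_{k+1}-y_k\|^2 .
$$

Sum over $k\le T$ and divide by $T$. Along the chosen sequence,

$$
\frac1T\sum_{k=1}^T\mathbb E\eta_k^2\to\int\operatorname{dist}(p,Z)^2\,d\nu(p)=0 .
$$

By Cauchy–Schwarz, the first part of $\varepsilon_k$ thus contributes nothing in the limit. Since $\|\pi_{T+1}\|\le R$ and $\mathbb E\|y_{T+1}\|=O(\sqrt T)$, it follows that

$$
\limsup_{k\to\infty}\frac{\mathbb E\|y_{k+1}\|^2}{k}\le D_\infty+\frac{2M^2A}{cR}.
$$

Neither $A$ nor $c$ depends on $R$, so letting $R\to\infty$ proves the lemma. ∎

*End of the proof of Corollary 3.4.* In the remaining case, $D_2-D_\infty\ge2\rho M^2/\lambda>0$. Since $b_k$ is bounded, Lemma 5.1 gives, for all large $k$,

$$
\Delta_{k+1}\le k\gamma_k^2\big(D_\infty+o(1)\big)\le k\gamma_k^2D_2\le\frac{4D_2}{(D_1k+1)D_1}.
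$$

This implies (3.4) with $D_2$ for every sufficiently large $K$. ∎
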